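\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\cand}{cand}
\DeclareMathOperator{\gamb}{gamb}
\DeclareMathOperator{\nfd}{nfd}
\DeclareMathOperator{\ev}{ev}
\newcommand{\lpr}{\underline{P}}
\newcommand{\upr}{\overline{P}}
\newcommand{\Ac}{\overline{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\begin{document}

\title[A Short Proof of Normal Form Backward Induction]{A Short Proof of Normal Form Backward Induction for Choice Functions and Coherent Lower Previsions}
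\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{backward induction; decision tree; choice function; principle of optimality; lower prevision; maximality; E-admissibility}

\begin{abstract}
Huntley and Troffaes characterized the choice functions for which backward induction returns the normal form solution of every decision tree. They concluded that maximality and E-admissibility are among these, whereas interval dominance and $\Gamma$-maximin are not. We give short, self-contained proofs of all these results. The main step is to change a strategy along a single arc, leaving the rest of it fixed. This settles maximality and E-admissibility together, with no need for the characterization. It also yields the characterization itself. One tree with three strategies disposes of the other two criteria.
\end{abstract}

\maketitle

\section{Introduction}

A subject who maximizes expected utility, with positive probabilities, has two equivalent ways to solve a decision tree. She can compare all her strategies at once, which is the \emph{normal form method}. Or she can use \emph{backward induction}, starting at the leaves and discarding inferior substrategies on her way to the root. If her beliefs are described by a set of probabilities, or equivalently by a coherent lower prevision \cite{walley}, then several criteria compete to replace expected utility, and the two methods can disagree \cite{seidenfeld}.

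Huntley and Troffaes \cite{ht} determined when they agree, for a version of backward induction adapted from Kikuti et al.~\cite{kikuti05}. Their answer, which extends their work on maximality in \cite{ht08}, has two levels. For an arbitrary choice function, agreement on all trees is equivalent to four properties \cite[Theorem~15]{ht}. For lower previsions, agreement holds under \emph{maximality} and \emph{E-admissibility}, and fails under \emph{interval dominance} and \emph{$\Gamma$-maximin} \cite[Section~5]{ht}. We prove both statements under their original hypotheses.

In \cite{ht}, the general theorem is quoted from other work; see \cite{htsub} and Huntley's thesis \cite{thesis}. The four properties are then verified for maximality, using path independence and the generalized Bayes rule. They are carried over to E-admissibility by a four-part proposition on unions of choice functions. All of these steps can be bypassed. We check directly that the parts of an optimal strategy are optimal, so that backward induction never discards a strategy that it ought to keep. A single identity does this for both criteria and both kinds of node. The same starting point gives a proof of the general theorem, in both directions, in less than a page.

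Several ingredients are known. That optimal strategies have optimal parts is Bellman's principle of optimality \cite{bellman}. De~Cooman and Troffaes \cite{dct} combined it with insensitivity to the omission of non-optimal elements to justify dynamic programming for deterministic systems with uncertain gain; see also \cite{htdp}. Lemma~\ref{lem:induction} below is their argument, applied to trees. The principle appears as a \emph{consequence} of backward induction in \cite{htsub}, and likewise in \cite[Section~1]{htid}, in connection with an observation of Kikuti et al.~\cite{kikuti11}. The cancellation behind Eq.~\eqref{eq:difference} is used for maximality on a two-stage tree in \cite[Section~3.1.6]{htid}, and our test trees for necessity are variants of those used for subtree perfectness in \cite[Theorem~2]{htid}. Our contribution is the short route through these ideas.\footnote{We could not consult the proofs in \cite{thesis} or in \cite[Section~6]{htsub}, and claim no priority for individual steps. Numbered references to \cite{ht} are to its arXiv version.} No result from the literature is needed in the proofs.

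Section~\ref{sec:trees} sets up decision trees, and Section~\ref{sec:choice} recalls the four criteria. Section~\ref{sec:solutions} defines the two methods and proves the general theorem. Section~\ref{sec:application} treats lower previsions, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} closes with some remarks. Readers who only want the results on maximality and E-admissibility can skip Section~\ref{sec:general}.

\section{Decision Trees}\label{sec:trees}

\subsection{Definition and Notation}

Fix a finite possibility space $\Omega$. An \emph{event} is a subset of $\Omega$, and a \emph{gamble} is a real function on $\Omega$. We identify an event $A$ with its indicator, and write $\Ac$ for its complement. So $AX+\Ac Z$ equals $X$ on $A$ and $Z$ elsewhere. Sets of gambles are always finite and non-empty, and
\[
A\cX+\Ac\cZ=\{AX+\Ac Z\colon X\in\cX,\ Z\in\cZ\}.
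\]

A \emph{decision tree} $T$ is a finite rooted tree. Either it is a leaf carrying a real reward, or its root has arcs to decision trees $T_1,\dots,T_n$. In the second case the root is a \emph{decision node} or a \emph{chance node}. The arcs of a chance node carry events $E_1,\dots,E_n$ that partition $\Omega$. To treat both kinds of node alike, \emph{we let every arc of a decision node carry the event $\Omega$}.

Each tree comes with an event $\ev(T)$, which records what was observed before its root and need not be $\Omega$. If the arc to $T_i$ carries $A$, then $\ev(T_i)=A\cap\ev(T)$. As in \cite{ht}, all trees are assumed \emph{consistent}, meaning that this event is non-empty for the subtree at every node.

\subsection{Strategies}

The set $\nfd(T)$ of \emph{strategies}, or normal form decisions, and the gamble $X_U$ of a strategy $U$, are defined recursively.
\begin{itemize}
\item A leaf has one strategy, whose gamble is the constant reward.
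\item At a decision node, $U$ consists of an index $i$ and some $U_i\in\nfd(T_i)$, and $X_U=X_{U_i}$.
\item At a chance node, $U$ consists of one $U_i\in\nfd(T_i)$ for every $i$, and $X_U=\sum_iE_iX_{U_i}$.
\end{itemize}
We call the strategies $U_i$ that occur in $U$ its \emph{parts}. Distinct strategies may have the same gamble. Put $\gamb(\cU)=\{X_U\colon U\in\cU\}$ and $\gamb(T)=\gamb(\nfd(T))$.

Let $U_i$ be a part of $U$, and let $A$ be the event on the arc to $T_i$. Exchanging $U_i$ for any $V\in\nfd(T_i)$ gives another strategy $U[V]$ of $T$. At either kind of node,
\begin{equation}\label{eq:exchange}
X_U=AX_{U_i}+\Ac X_U
\qquad\text{and}\qquad
X_{U[V]}=AX_V+\Ac X_U.
\end{equation}

\subsection{Consistent Gambles}\label{sec:consistent}

A gamble is \emph{$A$-consistent} if it takes each of its values somewhere on $A$. A set of gambles is $A$-consistent if all its members are.

For each leaf that a strategy $U$ of $T$ can reach, intersect the events along the path from the root to that leaf. Call the resulting events the \emph{cells} of $U$. They partition $\Omega$, the gamble $X_U$ is constant on each of them, and each of them meets $\ev(T)$ because $T$ is consistent. In particular, $\gamb(T)$ is $\ev(T)$-consistent.

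Conversely, an $A$-consistent set $\cX$ can be presented as a tree $D(\cX)$ with event $A$. Its root is a decision node with one arc for each $X\in\cX$, leading to a chance node that branches on the non-empty level sets of $X$ and pays the value of $X$. This tree is consistent, and it has exactly one strategy for each gamble in $\cX$.

\section{Choice Functions and Lower Previsions}\label{sec:choice}

\begin{definition}
A \emph{choice function} $\opt$ assigns a non-empty subset $\opt(\cX|A)\subseteq\cX$ to every set of gambles $\cX$ and every event $A\ne\emptyset$.
\end{definition}

Our four examples come from a \emph{credal set} $\cM$. Following \cite{ht}, this is a non-empty closed convex set of probability mass functions, each strictly positive on $\Omega$. With $E_p$ denoting expectation under $p$, the lower and upper previsions are
\[
\lpr(X|A)=\min_{p\in\cM}E_p(X|A),\qquad \upr(X|A)=\max_{p\in\cM}E_p(X|A).
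\]

\begin{definition}
Given $A\neq\emptyset$, a gamble $X\in\cX$ is selected by
\begin{enumerate}[label=(\roman*)]
\item \emph{maximality} if no $Y\in\cX$ has $\lpr(Y-X|A)>0$;
\item \emph{E-admissibility} if $X$ maximizes $E_p(\cdot|A)$ over $\cX$ for some $p\in\cM$;
\item \emph{interval dominance} if no $Y\in\cX$ has $\lpr(Y|A)>\upr(X|A)$;
\item \emph{$\Gamma$-maximin} if $X$ maximizes $\lpr(\cdot|A)$ over $\cX$.
\end{enumerate}
\end{definition}

Since $E_p(X|A)=E_p(AX)/p(A)$ with $p(A)>0$, the first two criteria differ only in the order of their quantifiers:
\begin{align}
X\text{ is maximal}&\iff(\forall Y\in\cX)(\exists p\in\cM)\quad E_p(A(X-Y))\ge0,\label{eq:max}\\
X\text{ is E-admissible}&\iff(\exists p\in\cM)(\forall Y\in\cX)\quad E_p(A(X-Y))\ge0.\label{eq:eadm}
\end{align}

\section{Normal Form Solutions}\label{sec:solutions}

\subsection{The Two Methods}

A choice function selects from a non-empty set of strategies $\cU\subseteq\nfd(T)$ by looking at their gambles:
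\[
\norm_{\opt}(\cU)=\{U\in\cU\colon X_U\in\opt(\gamb(\cU)|\ev(T))\}.
\]
The normal form method applies this selection to all strategies. Backward induction applies it only to the \emph{candidates}, which are the strategies whose parts have survived so far.

\begin{definition}
Put $\norm_{\opt}(T)=\norm_{\opt}(\nfd(T))$, and call its members the \emph{optimal} strategies of $T$. Define recursively
\begin{align*}
\cand_{\opt}(T)&=\{U\in\nfd(T)\colon U_i\in\back_{\opt}(T_i)\text{ for every part }U_i\text{ of }U\},\\
\back_{\opt}(T)&=\norm_{\opt}(\cand_{\opt}(T)).
\end{align*}
\end{definition}

The strategy of a leaf has no parts, so it is a candidate. By induction, all these sets are non-empty. We omit the subscript when only one choice function is involved.

\subsection{Properties of Choice Functions}

Here are the four properties of \cite{ht}, where the last one is numbered~5. In Properties~\ref{p:cond} and~\ref{p:mix}, $A$ and $B$ range over events such that $A\cap B$ and $\Ac\cap B$ are non-empty, $\cX$ is $A\cap B$-consistent, and $\cZ$ and $Z$ are $\Ac\cap B$-consistent. In Properties~\ref{p:omit} and~\ref{p:add}, $A$ is non-empty, and $\cX$ and $\cY$ are $A$-consistent.

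\begin{property}[Backward conditioning]\label{p:cond}
Let $X\in\opt(\cX|A\cap B)$ and $Y\in\cX$ satisfy $AX=AY$. If $AX+\Ac Z\in\opt(A\cX+\Ac\cZ|B)$ for some $\cZ$ and some $Z\in\cZ$, then $Y\in\opt(\cX|A\cap B)$.
\end{property}

\begin{property}[Insensitivity to omission]\label{p:omit}
If $\opt(\cX|A)\subseteq\cY\subseteq\cX$, then $\opt(\cY|A)=\opt(\cX|A)$.
\end{property}

\begin{property}[Preservation of non-optimality]\label{p:add}
If $\cY\subseteq\cX$, then $\opt(\cX|A)\cap\cY\subseteq\opt(\cY|A)$.
\end{property}

\begin{property}[Backward mixture]\label{p:mix}
$\opt(A\cX+\Ac Z|B)\subseteq A\opt(\cX|A\cap B)+\Ac Z$.
\end{property}

The proofs are organized around the following form of Bellman's principle.

\begin{definition}
A choice function is \emph{hereditary} if, for every tree $T$, every part $U_i$ of an optimal strategy of $T$ is optimal in $T_i$.
\end{definition}

\begin{lemma}\label{lem:induction}
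If $\opt$ is hereditary and satisfies Property~\ref{p:omit}, then $\back(T)=\norm(T)$ for every $T$.
\end{lemma}

\begin{proof}
Property~\ref{p:omit}, applied to $\gamb(\cU)\subseteq\gamb(T)$, gives
\begin{equation}\label{eq:sandwich}
\norm(T)\subseteq\cU\subseteq\nfd(T)\implies\norm(\cU)=\norm(T).
\end{equation}
By induction on the height of $T$, we may assume that $\back(T_i)=\norm(T_i)$ for all $i$. Heredity then says that $\norm(T)\subseteq\cand(T)$. Take $\cU=\cand(T)$ in \eqref{eq:sandwich}.
\end{proof}

\subsection{The Backward Induction Theorem}\label{sec:general}

\begin{theorem}[{Huntley and Troffaes \cite[Theorem~15]{ht}}]\label{thm:general}
For any choice function $\opt$, these statements are equivalent:
\begin{enumerate}[label=(\Alph*)]
\item $\back_{\opt}(T)=\norm_{\opt}(T)$ for every consistent decision tree $T$;
\item Properties~\ref{p:cond}--\ref{p:mix} hold.
\end{enumerate}
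\end{theorem}

\begin{proof}
(B)$\Rightarrow$(A). By Lemma~\ref{lem:induction}, we need only prove heredity. Let $U_i$ be a part of $U\in\norm(T)$, and let $A$ be the event on the arc to $T_i$. Write $B=\ev(T)$, $\cX=\gamb(T_i)$ and $Y=X_{U_i}$. The goal is $Y\in\opt(\cX|A\cap B)$.

By \eqref{eq:exchange}, the set $A\cX+\Ac X_U$ lies in $\gamb(T)$ and contains $X_U$. Hence Property~\ref{p:add} gives
\begin{equation}\label{eq:slice}
X_U=AY+\Ac X_U\in\opt(A\cX+\Ac X_U|B).
\end{equation}
If $A=\Omega$, this is the goal. Otherwise $\Ac$ is a non-empty union of cells of $U$, so every value of $X_U$ on $\Ac$ is taken on $\Ac\cap B$. Let $Z$ equal $X_U$ on $\Ac$, and equal one of those values throughout $A$. Then $Z$ is $\Ac\cap B$-consistent, and \eqref{eq:slice} reads
\[
AY+\Ac Z\in\opt(A\cX+\Ac Z|B).
\]
Property~\ref{p:mix} provides $X\in\opt(\cX|A\cap B)$ with $AX=AY$. Property~\ref{p:cond}, with $\cZ=\{Z\}$, now gives $Y\in\opt(\cX|A\cap B)$.

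(A)$\Rightarrow$(B). By definition, each part $U_i$ of a strategy in $\back(T)$ lies in $\back(T_i)$. So (A) implies heredity. We use two kinds of tree.

First take a chance node with event $B$, whose arcs $A$ and $\Ac$ lead to $D(\cX)$ and $D(\cZ)$. Heredity shows that, for all $Y\in\cX$ and $Z\in\cZ$,
\[
AY+\Ac Z\in\opt(A\cX+\Ac\cZ|B)\implies Y\in\opt(\cX|A\cap B).
\]
This gives Property~\ref{p:cond}, because there $AY+\Ac Z=AX+\Ac Z$. With $\cZ=\{Z\}$, it gives Property~\ref{p:mix}.

Next let $\cY\subseteq\cX$ be $A$-consistent. To the root of $D(\cX)$, add an arc leading to $D(\cY)$. The set of gambles is still $\cX$. If $Y\in\opt(\cX|A)\cap\cY$, then taking the new arc and choosing $Y$ is optimal, so $Y\in\opt(\cY|A)$ by heredity. This is Property~\ref{p:add}.

Finally, suppose also that $\opt(\cX|A)\subseteq\cY$, and reverse the construction: to the root of $D(\cY)$, add an arc leading to $D(\cX)$. The gambles of this tree form the set $\cX$, and those of its candidates form the set $\cY\cup\opt(\cX|A)=\cY$. Taking gambles on both sides of (A) gives $\opt(\cY|A)=\opt(\cX|A)$, which is Property~\ref{p:omit}.
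\end{proof}

\section{Application to Coherent Lower Previsions}\label{sec:application}

\subsection{Maximality and E-admissibility}

The next proof uses Lemma~\ref{lem:induction} only, and is independent of Theorem~\ref{thm:general}.

\begin{theorem}[{Huntley and Troffaes \cite[Corollaries~18 and~19]{ht}}]\label{thm:credal}
If $\opt$ is maximality or E-admissibility, then $\back_{\opt}(T)=\norm_{\opt}(T)$ for every consistent decision tree $T$.
\end{theorem}

\begin{proof}
\emph{Heredity.} Let $U_i$ be a part of $U\in\norm(T)$. Subtract the two equations in \eqref{eq:exchange} and multiply by $\ev(T)$. For every $V\in\nfd(T_i)$, we obtain
\begin{equation}\label{eq:difference}
\ev(T)\,(X_U-X_{U[V]})=\ev(T_i)\,(X_{U_i}-X_V).
\end{equation}
So, for each $p$, the inequality in \eqref{eq:max} or \eqref{eq:eadm} that compares $U_i$ with $V$ in $T_i$ is the very inequality that compares $U$ with $U[V]$ in $T$. In either order of the quantifiers, optimality of $U$ therefore implies optimality of $U_i$.

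\emph{Property~\ref{p:omit}.} Let $\opt(\cX|A)\subseteq\cY\subseteq\cX$. A gamble that is optimal in $\cX$ stays optimal in $\cY$, where it has fewer rivals. For the converse, consider maximality first. The relation $\lpr(Y-X|A)>0$ says that $E_p(Y|A)>E_p(X|A)$ for all $p\in\cM$, so it is a strict partial order. As $\cX$ is finite, each of its non-maximal gambles is dominated by a maximal one, which lies in $\cY$. For E-admissibility, $\cY$ contains the maximizers of $E_p(\cdot|A)$ over $\cX$, for every $p\in\cM$. So any maximizer over $\cY$ is also a maximizer over $\cX$.

Now apply Lemma~\ref{lem:induction}.
\end{proof}

\subsection{Approximation and Interval Dominance}

The induction in Lemma~\ref{lem:induction} also shows that one may safely prune with a less selective criterion, as stated in \cite[Theorem~A.3]{ht}.

\begin{corollary}\label{cor:approx}
Let $\opt$ be maximality, E-admissibility, or any choice function with Properties~\ref{p:cond}--\ref{p:mix}. Let $\opt'$ be a choice function such that $\opt(\cX|A)\subseteq\opt'(\cX|A)$ whenever $\cX$ is $A$-consistent. Then, for every $T$,
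\[
\norm_{\opt}(\back_{\opt'}(T))=\norm_{\opt}(T).
\]
\end{corollary}

\begin{proof}
We have shown that $\opt$ is hereditary and satisfies \eqref{eq:sandwich}. It therefore suffices to prove $\norm_{\opt}(T)\subseteq\back_{\opt'}(T)$. Assume inductively that this holds for each $T_i$. Then $\norm_{\opt}(T)\subseteq\cand_{\opt'}(T)$ by heredity, and \eqref{eq:sandwich} yields
\[
\norm_{\opt}(T)=\norm_{\opt}(\cand_{\opt'}(T))\subseteq\norm_{\opt'}(\cand_{\opt'}(T))=\back_{\opt'}(T).\qedhere
\]
\end{proof}

By \eqref{eq:max} and \eqref{eq:eadm}, E-admissible gambles are maximal. Maximal gambles are selected by interval dominance, since $\lpr(Y-X|A)\ge\lpr(Y|A)-\upr(X|A)$. Thus the corollary applies to any two of these three criteria, taken in this order.

It also follows that, under interval dominance, $\back(T)\subseteq\norm(T)$. Indeed, let $W$ be a strategy that maximizes $\lpr(X_W|\ev(T))$. It is maximal, because a gamble dominating $X_W$ would have a larger lower prevision. By Corollary~\ref{cor:approx}, $W$ is therefore a candidate at the root under interval dominance. Any strategy that is interval dominated at all is interval dominated by $W$, and so cannot survive.

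\section{An Urn Example}\label{sec:example}

A single tree shows that the two methods can differ under interval dominance and under $\Gamma$-maximin. It is a variant of the sequential Ellsberg urn (see for instance \cite{es}). Earlier counterexamples for the two criteria are in \cite[Example~21]{ht} and \cite{seidenfeld}, respectively.

Let $\Omega=\{1,2,3\}$, $A=\{1,2\}$, and
\[
\cM=\left\{\left(\tfrac14,\,t,\,\tfrac34-t\right)\colon \tfrac14\le t\le\tfrac12\right\},
\]
so that $p(A)$ ranges over $[\frac12,\frac34]$. Let $Y$ pay $12$ in state $1$ and $0$ otherwise. The tree has event $\Omega$, and its root is a chance node. The arc $\Ac$ leads to the reward $0$, and the arc $A$ leads to $D(\{4,5,Y\})$. There are three strategies, one for each $X\in\{4,5,Y\}$, with gambles $AX$. Since $E_p(Y)=3$ for every $p\in\cM$, the lower and upper previsions are as follows.
\[
\renewcommand{\arraystretch}{1.3}
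\begin{array}{l|ccc}
X&4&5&Y\\\hline
\text{at the decision node, }[\lpr(X|A),\upr(X|A)]&[4,4]&[5,5]&[4,6]\\
\text{at the root, }[\lpr(AX|\Omega),\upr(AX|\Omega)]&[2,3]&[\frac52,\frac{15}4]&[3,3]
\end{array}
\]
Under interval dominance, all three strategies are optimal, yet backward induction discards $4$ at the decision node. Under $\Gamma$-maximin, only $Y$ is optimal, yet backward induction keeps only $5$.

\section{Conclusion}\label{sec:conclusion}

Lemma~\ref{lem:induction} and the proof of Theorem~\ref{thm:general} show that the two methods agree on all trees exactly when the choice function is hereditary and satisfies Property~\ref{p:omit}. The other three properties serve only to secure heredity. For maximality and E-admissibility they need not be checked, because by \eqref{eq:difference} every comparison made in a subtree is also a comparison in the whole tree. Interval dominance and $\Gamma$-maximin evaluate each gamble separately, so the rewards outside the subtree do not cancel, and heredity can fail.

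Positivity of the probabilities enters the proof of Theorem~\ref{thm:credal} only through $p(A)>0$, and convexity of $\cM$ is not used. The proof of Theorem~\ref{thm:general} does no arithmetic on rewards beyond patching gambles together along events, so it applies to an arbitrary set of rewards.

\end{document}
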